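# On Replacing the Intelligent Proportional Controller by a Rational One: Full Order Is Needed in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *intelligent proportional* (iP) controller has two gains and one delay, and it is often regarded as a reparametrized PI or PD controller. We study the version that uses the exact output derivative and a delayed input. For every tuning with a positive proportional gain and every $n\ge 3$, we construct an open set of linear plants of order $n$ and relative degree one that this tuning stabilizes exponentially, and that no rational controller of order less than $n-1$ stabilizes. The bound is optimal, since order $n-1$ suffices for every plant of order $n$. The statement fails for $n=2$. We also consider plants of relative degree one with $m$ pairs of simple imaginary zeros and all other zeros stable. For these, the worst-case order is exactly $m$, and it is again attained by a plant that the iP controller stabilizes. Two explicit examples are given.

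## I. Introduction

Model-free control regulates a plant by estimating, and then cancelling, a single term that collects all of its unknown dynamics [1]. Its simplest instance is the intelligent proportional (iP) controller. A recurring question is whether this controller can do anything that a classical low-order controller cannot.

For several implementations, it cannot. The sampled iP controller with a backward difference is a sampled PI controller [2], and the iP controller with first-order state-variable filters is a continuous-time PI controller [3]. The consequences of the first identity for first-order plants are worked out in [4].

Belhadjoudja, Maghenem and Witrant [5] study the implementation based on the exact derivative and a delayed input. They rewrite it as PD control of a neutral delay system and deduce that it shares some limitations of PD control. In particular, it cannot exponentially stabilize a plant of relative degree two or more. They also give a sufficient condition for exponential stability. That condition requires a companion matrix to have a negative logarithmic norm, so it can hold only for first-order plants, because larger companion matrices have a zero diagonal entry.

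It is natural to ask how far these limitations can be strengthened. Is every plant stabilized by this iP controller also stabilized by a PD controller, by a PID controller, or at least by some controller of reduced order?

In this paper, we answer this question for all tunings with a positive proportional gain. For plants of order $n\le2$, a static gain can always replace the iP controller. For every $n\ge3$ and every such tuning, there are plants on which any rational replacement needs order $n-1$, which is already enough for arbitrary pole placement. When the product of the gain and the delay is below a threshold depending on $n$, this happens even on plants where the iP controller attains its nominal decay rate. We also determine the exact worst-case order for plants with simple imaginary zeros and otherwise stable zeros.

It is known that a delay can do the work of controller dynamics. One delay stabilizes an oscillator that no static output feedback stabilizes [6]. A chain of $n$ integrators can be stabilized by $n$ delayed proportional terms [7], but not by fewer [8]. In these results, the number of delays grows with the controller order being replaced. We are not aware of an earlier result in which one fixed single-delay controller replaces controllers of arbitrarily high order.

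Our proof combines two existing ideas. The first is that certain plants need high-order controllers [9], notably because of near pole-zero cancellations [10]. The second is *multiplicity-induced dominancy* [11], [12], where a characteristic root of very high multiplicity is shown to be the rightmost one. We show that such a root lets the iP controller tolerate a near cancellation that no controller of order $n-2$ tolerates.

Section II states the problem, and Section III collects the tools. Section IV contains the main results, which are illustrated in Section V.

**Notation.** All polynomials have real coefficients. We let $\mathbb C_+:=\{s\in\mathbb C:\operatorname{Re}s\ge0\}$. A polynomial is *Hurwitz* if it has no root in $\mathbb C_+$. It has *mixed signs* if it has both a positive and a negative coefficient. For a signal $u$, we write $u_\tau(t):=u(t-\tau)$.

## II. Problem Statement

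By a *plant of order $n$* we mean a system

$$
D\!\left(\tfrac{d}{dt}\right)y=N\!\left(\tfrac{d}{dt}\right)u,\qquad \deg D=n,\quad \deg N=n-1, \tag{1}
$$

with $D$ and $N$ coprime, and we write $G:=N/D$. By [5, Theorem 1], the iP controller cannot exponentially stabilize systems of higher relative degree.

The iP controller is $u=-(Ky+\hat F)/\alpha$ with $\hat F:=\dot y-\alpha u_\tau$, that is,

$$
u=u_\tau-\frac1\alpha\,(\dot y+Ky). \tag{2}
$$

It is designed to imitate $\dot y=-Ky$. Accordingly, a *tuning* is a triple $(\alpha,K,\tau)$ with $\alpha\neq0$, $K>0$ and $\tau>0$. As in [5], $\dot y$ is assumed to be known exactly. The characteristic function of (1)–(2) is

$$
f(s):=\alpha D(s)\,(1-e^{-\tau s})+(s+K)N(s). \tag{3}
$$

The supremum of the real parts of its roots is the *spectral abscissa* of the closed loop.

We compare (2) with the rational controllers

$$
A\!\left(\tfrac{d}{dt}\right)u=-B\!\left(\tfrac{d}{dt}\right)y,\qquad A\ne0. \tag{4}
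$$

The *order* of (4) is $\max\{\deg A,\deg B\}$. Improper controllers are allowed. Thus PI, PD and lead-lag controllers have order one, and PID controllers have order two. The controller (4) *stabilizes* (1) if

$$
\chi:=AD+BN \tag{5}
$$

is Hurwitz and the loop is well posed, meaning $\deg\chi\ge\deg(AD)$. We denote by $\kappa(G)$ the least order of a stabilizing controller.

Given a tuning, the problem is to find the largest value of $\kappa(G)$ among the plants of order $n$ that this tuning stabilizes exponentially.

**Remark 1.** Let $\hat D(s):=\alpha D(s/\tau)$ and $\hat N(s):=N(s/\tau)/\tau$. Then

$$
f(s/\tau)=\hat D(s)(1-e^{-s})+(s+K\tau)\hat N(s).
$$

The corresponding rescaling of $(A,B)$ preserves the order of (4), the stability of (5), and the signs of the coefficients of (5). In the proofs we therefore take $\alpha=\tau=1$, with $K$ standing for $K\tau$.

## III. Preliminaries

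### A. Neutral Delay Systems

Write (3) as $f=p+qe^{-\tau s}$, and let $p_n$ and $q_n$ be the coefficients of $s^n$ in the polynomials $p$ and $q$. The following criterion is standard; see [13, Chapter 9].

**Lemma 1.** *Suppose that $|q_n|<|p_n|$. Then the closed loop (1)–(2) is exponentially stable if and only if $f$ has no root in $\mathbb C_+$.*

When both conditions hold, $|f(s)|\ge c(1+|s|)^n$ on $\mathbb C_+$ for some $c>0$. Hence they persist under small perturbations of the coefficients of $D$ and $N$.

### B. Rational Controllers

The next two facts are classical.

**Lemma 2.** *Every plant of order $n$ satisfies $\kappa(G)\le n-1$. Every polynomial with mixed signs has a root with positive real part.*

*Proof.* By coprimeness, the map $(A,B)\mapsto AD+BN$ is a bijection from pairs of degree at most $n-1$ onto polynomials of degree at most $2n-1$. The preimage of $(s+1)^{2n-1}$ is a stabilizing controller.

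A polynomial without roots of positive real part is a constant times a product of factors $s+a$ and $s^2+as+b$ with $a,b\ge0$. It therefore does not have mixed signs. $\square$

### C. Padé Remainders of the Exponential

For $k\ge0$, let

$$
R_k(s):=\frac{s^{2k+1}}{k!}\int_0^1 t^k(1-t)^k e^{-st}\,dt. \tag{6}
$$

Let $P_k$ and $Q_k$ be the polynomial solutions of

$$
X_{k+1}=(4k+2)X_k+s^2X_{k-1},\qquad k\ge1, \tag{7}
$$

with $P_0=1$, $P_1=s+2$, $Q_0=0$ and $Q_1=2$. These objects describe the diagonal Padé approximants of $e^{-s}$. We recall their classical properties, with a proof.

**Lemma 3.** *For every $k\ge1$, the following hold.*

- (a) $R_{k+1}=s^2R_{k-1}-(4k+2)R_k$.
- (b) $R_k=(-1)^k\big[P_k(s)(1-e^{-s})-sQ_k(s)\big]=(-1)^k\big[P_k(-s)-P_k(s)e^{-s}\big]$.
- (c) *$P_k$ is monic of degree $k$ and Hurwitz, and $P_k(0)=(4k-2)P_{k-1}(0)>0$.*
- (d) *For real $x$, $Q_k(x)>0$ and $Q_k(x)\ge(4k-2)Q_{k-1}(x)$.*
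- (e) *$P_{k-1}Q_k-P_kQ_{k-1}=2(-s^2)^{k-1}$. In particular, $P_k$ and $Q_k$ are coprime.*

*Proof.* The functions $\varphi_k(t):=t^k(1-t)^k/k!$ satisfy $\varphi_{k+1}''=\varphi_{k-1}-(4k+2)\varphi_k$. Two integrations by parts give (a). Direct integration gives

$$
R_0=1-e^{-s},\qquad R_1=s-2+(s+2)e^{-s}. \tag{8}
$$

Thus (b) holds for $k=0,1$, and it follows for all $k$ from (a) and (7).

For $s\in\mathbb C_+\setminus\{0\}$, the ratios $w_k:=P_k/(sP_{k-1})$ satisfy $w_1=1+2/s$ and $w_{k+1}=(4k+2)/s+1/w_k$. By induction they are well defined and have positive real part, so $P_k(s)\ne0$. The remaining identities and inequalities follow from (7) by induction. Coprimeness follows from the identity in (e), since $P_k(0)\neq0$. $\square$

## IV. Main Results

We first construct a family of plants that the iP controller stabilizes. We then show that they need controllers of full order. Finally, we treat plants with imaginary zeros.

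### A. A Family of Plants Stabilized by the iP Controller

Let $\alpha=\tau=1$, $n\ge3$ and $d:=n-1$. For $\sigma\in(0,1)$, define

$$
\begin{aligned}
S(x)&:=xP_{d-1}(x)-\sigma P_d(x),\\
T(x)&:=xQ_{d-1}(x)-\sigma Q_d(x),\\
E(x)&:=xR_{d-1}(x)+\sigma R_d(x).
\end{aligned}
$$

With $x:=s+\sigma$, consider

$$
\begin{aligned}
D(s)&:=e^{-\sigma}(s+K)\,S(x),\\
N(s)&:=(1-e^{-\sigma})\,S(x)-x\,T(x).
\end{aligned} \tag{9}
$$

By Lemma 3(b), $(-1)^{d-1}E(x)=S(x)(1-e^{-x})-xT(x)$. This can be rewritten as

$$
(-1)^{d-1}E(s+\sigma)=e^{-\sigma}S(s+\sigma)(1-e^{-s})+N(s). \tag{10}
$$

Hence the characteristic function associated with (9) is

$$
f(s)=(-1)^{d-1}(s+K)\,E(s+\sigma). \tag{11}
$$

The next lemma is a dominancy property of the kind studied in [11], [12]. We give a direct proof.

**Lemma 4.** *The function $E$ has a root of multiplicity $2d$ at the origin and no other root in $\mathbb C_+$. Moreover, for every $K>0$, the polynomials (9) satisfy $\deg D=n$, $\deg N=n-1$ and $|q_n|<|p_n|$.*

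*Proof.* The multiplicity is read from (6). Fix $x\in\mathbb C_+\setminus\{0\}$ and let $r_k:=R_k(x)/x^k$. By (6), $|r_k|\le|x|^{k+1}/k!\to0$. By Lemma 3(a),

$$
r_{k-1}-r_{k+1}=\frac{4k+2}{x}\,r_k. \tag{12}
$$

We multiply by $\overline{r_k}$, take real parts and sum over $k\ge d$. The left-hand side telescopes, and we obtain

$$
\operatorname{Re}\big(r_{d-1}\overline{r_d}\big)=\operatorname{Re}\Big(\frac1x\Big)\sum_{k\ge d}(4k+2)|r_k|^2\ \ge 0 .
$$

Suppose that $E(x)=x^d(r_{d-1}+\sigma r_d)=0$. Then the left-hand side equals $-\sigma|r_d|^2$, so $r_d=r_{d-1}=0$. Running (12) backwards gives $R_0(x)=R_1(x)=0$. But by (8), $R_0(x)=0$ implies $R_1(x)=2x\ne0$, a contradiction.

Next, Lemma 3(b)–(c) and (11) give $|p_n|=1+\sigma$ and $|q_n|=e^{-\sigma}(1-\sigma)$. Since $D=-q$ and $(s+K)N=p+q$, the degrees are as claimed. $\square$

By (11) and Lemmas 1 and 4, the iP controller stabilizes (9) exponentially, with spectral abscissa $-\min\{\sigma,K\}$.

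### B. An Optimal Lower Bound on the Controller Order

The following lemma is the main step.

**Lemma 5.** *For every $n\ge3$ and $M>0$, there is $\sigma^*\in(0,1)$ with the following property. Let $0<\sigma<\sigma^*$ and $\sigma\le K\le M$, and let $D,N$ be given by (9). Then $AD+BN$ has mixed signs for every pair $(A,B)\neq(0,0)$ of degree at most $n-2$.*

*Proof.* Suppose not. Then there are a sequence $\sigma\to0^+$, gains $K\in[\sigma,M]$, and nonzero pairs $(A,B)$ of degree at most $d-1$ such that, after changing the sign of $(A,B)$ if necessary,

$$
(-1)^{d-1}(AD+BN)=\sum_{j=0}^{2d}c_js^j,\qquad c_j\ge0. \tag{13}
$$

We normalize the coefficient vector of $(A,B)$ to unit length. Passing to a subsequence, we may assume that $K\to K_0\in[0,M]$ and $(A,B)\to(A_0,B_0)\ne(0,0)$. All constants below are independent of $\sigma$.

*Step 1: a near cancellation.* For $\sigma=0$, the polynomial $S$ has a simple root at the origin. By the implicit function theorem and Lemma 3(c), it has a real root $(4d-2)\sigma+O(\sigma^2)$ for small $\sigma$. Hence $S(z+\sigma)=D(z)=0$ at a point

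$$
z=(4d-3)\sigma+O(\sigma^2)>0. \tag{14}
$$

By (10), $(-1)^{d-1}N(z)=E(z+\sigma)$. By (6) and (14), $0<E(z+\sigma)\le Cz^{2d}$ for some constant $C$. Evaluating (13) at $z$ gives

$$
\sum_{j=0}^{2d}c_jz^j=B(z)\,E(z+\sigma). \tag{15}
$$

All terms on the left are nonnegative. Therefore $c_j=O(\sigma^{2d-j})$ for every $j$, and $c_{2d}\le CB(z)$. It follows that the polynomial (13) converges to $2ts^{2d}$ for some $t\ge0$, and that

$$
2t\le C\,B_0(0). \tag{16}
$$

*Step 2: $A_0$ vanishes at the origin.* By Step 1, $c_0=O(\sigma^{2d})$. By (10), $|N(0)|=E(\sigma)=O(\sigma^{2d})$. On the other hand,

$$
|D(0)|=e^{-\sigma}K\sigma\,|P_{d-1}(\sigma)-P_d(\sigma)|\ge c\,\sigma^2
$$

for some $c>0$, because $K\ge\sigma$ and $P_{d-1}(0)\neq P_d(0)$. Evaluating (13) at the origin gives $A(0)=O(\sigma^{2d-2})$. Since $d\ge2$, we can write $A_0=s\hat A$ for a polynomial $\hat A$.

*Step 3: the limiting equation.* We have $D\to s(s+K_0)P_{d-1}$ and $N\to-s^2Q_{d-1}$. We pass to the limit in (13), divide by $s^2$, and use Lemma 3(e):

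$$
(s+K_0)\hat A\,P_{d-1}-B_0\,Q_{d-1}=2t(-s^2)^{d-1}=t\,(P_{d-1}Q_d-P_dQ_{d-1}).
$$

Since $P_{d-1}$ and $Q_{d-1}$ are coprime, there is a polynomial $L$ such that

$$
B_0=tP_d-LP_{d-1},\qquad (s+K_0)\hat A=tQ_d-LQ_{d-1}. \tag{17}
$$

The polynomials $P_k$ are monic and $\deg B_0\le d-1$. The first identity therefore forces $L=ts+l$ for some real $l$. Evaluating the second identity at $-K_0$ and using Lemma 3(d), we get

$$
l=t\left(K_0+\frac{Q_d(-K_0)}{Q_{d-1}(-K_0)}\right)\ge(4d-2)\,t. \tag{18}
$$

If $t=0$, then (18) gives $L=0$, and (17) gives $A_0=B_0=0$, which is excluded. Hence $t>0$, and (16) gives $B_0(0)>0$. However, (17), (18) and Lemma 3(c) give

$$
B_0(0)=P_{d-1}(0)\big((4d-2)t-l\big)\le0.
$$

This contradiction completes the proof. $\square$

**Theorem 1.** *Let $n\ge3$, $\alpha\ne0$, $K>0$ and $\tau>0$. There is a plant (1) of order $n$, with exactly one pole in $\mathbb C_+$, for which the following properties hold.*

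- *The iP controller (2) with the tuning $(\alpha,K,\tau)$ stabilizes it exponentially.*
- *Every controller (4) of order at most $n-2$ leaves a closed-loop pole with positive real part. Hence $\kappa(G)=n-1$, the largest value possible for a plant of order $n$.*

*Both properties persist under small perturbations of the coefficients of the plant. Furthermore, there is $\delta_n>0$, depending only on $n$, such that if $K\tau<\delta_n$, the plant can be chosen so that the spectral abscissa of (1)–(2) equals $-K$.*

*Proof.* We normalize as in Remark 1, apply Lemma 5 with $M:=\max\{1,K\}$, and take (9) with $0<\sigma<\sigma^*$ and $\sigma\le K$. Exponential stability was shown in Section IV-A. The statement on controllers of order at most $n-2$ follows from Lemmas 5 and 2.

We check that $D$ and $N$ are coprime. A common root is a root of $f$, so any common factor is Hurwitz. If there were a nonconstant one, we could cancel it and apply Lemma 2 to the reduced plant. This would give a pair $(A,B)$ of degree at most $n-2$ with $AD+BN$ Hurwitz, contradicting Lemma 5. Thus (9) is a plant of order $n$, and $\kappa(G)=n-1$ by Lemma 2.

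The poles of the plant are $-K$, the point $z>0$ in (14), and $d-1$ points that tend to the roots of $P_{d-1}$ as $\sigma\to0$. Since $P_{d-1}$ is Hurwitz, $z$ is the only pole in $\mathbb C_+$, after decreasing $\sigma^*$ if necessary.

The first property persists by the observation following Lemma 1. The second persists because having mixed signs is an open condition and the normalized pairs $(A,B)$ form a compact set.

Finally, let $\delta_n$ be the value of $\sigma^*$ for $M=1$. If $K<\delta_n$, we may take $\sigma=K$, and the spectral abscissa is then $-K$. $\square$

**Remark 2.** The restriction $n\ge3$ is needed. Let $n=2$ and $\alpha=1$, with $D$ monic and $N=\beta_1s+\beta_2$. By coprimeness, $D+(s+K)N\neq0$. Hence, by [5, Theorem 1], exponential stability requires $|1+\beta_1|>1$, so $\beta_1$ and $1+\beta_1$ have the same sign. Since $f$ has no nonnegative real root, $f(0)=K\beta_2$ also has the sign of $1+\beta_1$. Thus $\beta_1\beta_2>0$, and a large static gain stabilizes the plant.

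For $n=1$, a static gain suffices by Lemma 2. The answer to the problem of Section II is therefore the same for every tuning: it is $0$ for $n\le2$ and $n-1$ for $n\ge3$.

**Remark 3.** Smooth nonlinear controllers do no better. Consider $\dot\xi=g(\xi,y)$, $u=h(\xi,y)$, where $\xi\in\mathbb R^k$, $k\le n-2$, and $g,h$ are of class $C^1$ and vanish at the origin. Up to a constant factor, the linearized closed loop has a characteristic polynomial (5) with $\deg B\le\deg A=k$. For the plants of Theorem 1, the origin is therefore unstable, by Lyapunov's indirect method.

**Remark 4.** A weaker bound holds for the intelligent PD controller of [5, Remark 5], in which $s+K$ is replaced by a monic polynomial $\Pi$ of degree $\nu$. Assume that $\Pi$ is Hurwitz and $d\ge\nu+1$, and make the same replacement in (9). This gives an exponentially stabilized system with $\deg D=n:=d+\nu$ and relative degree $\nu$.

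For pairs $(A,B)$ of degree at most $d-\nu-1$, the polynomial (13) has degree less than $2d$, so it tends to zero by (15). The limit $A_0\Pi P_{d-1}=sB_0Q_{d-1}$ forces $P_{d-1}$ to divide $B_0$, whence $A_0=B_0=0$. For small $\sigma$, every stabilizing rational controller therefore has order at least $n-2\nu$.

### C. Plants with Zeros on the Imaginary Axis

The proof of Theorem 1 uses a near cancellation in the right half-plane. We now show that the required order remains unbounded without one. For $m\ge1$, let $\mathcal W_m$ be the class of plants (1), of any order, with $m$ pairs of simple zeros $\pm i\omega_j$, $0<\omega_1<\dots<\omega_m$, and no other zero in $\mathbb C_+$.

**Theorem 2.** *For every $m\ge1$, the following properties hold.*

- *Every $G\in\mathcal W_m$ satisfies $\kappa(G)\le m$.*
- *For every $\alpha\neq0$, $K>0$ and $\tau>0$, there is a plant in $\mathcal W_m$ of the form*

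$$
G(s)=\frac{\beta}{s^{2m+1}}\prod_{j=1}^m(s^2+\omega_j^2) \tag{19}
$$

*that the iP controller with this tuning stabilizes exponentially, and for which $\kappa(G)=m$.*

*Proof. Upper bound.* Let $\rho_j:=D(i\omega_j)/N'(i\omega_j)\neq0$. For $\phi\in\mathbb R^m$, consider the linear map

$$
A\mapsto\Big(\operatorname{Re}\big[e^{i\phi_j}A(i\omega_j)\big]\Big)_{j=1}^m \tag{20}
$$

on polynomials of degree less than $m$. Its determinant is analytic in $\phi$. It is nonzero when $\lceil m/2\rceil$ of the angles equal $0$ and the others equal $\pi/2$, because the even and odd parts of $A$ are then determined by interpolation. Hence (20) is invertible for a dense set of $\phi$.

Let $B$ range over the monic Hurwitz polynomials of degree $m$. The map $B\mapsto(\arg B(i\omega_j))_j$ is a local diffeomorphism. Indeed, suppose that its derivative vanishes in a direction $H$ with $\deg H<m$. Then $H(s)B(-s)-H(-s)B(s)$ has degree less than $2m$ and vanishes at all $\pm i\omega_j$, so it is zero. As $B(s)$ and $B(-s)$ are coprime, $B$ divides $H$, and $H=0$.

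We can therefore choose $B$ so that (20) is invertible for $\phi_j=\arg\big(\rho_j/B(i\omega_j)\big)$. We then choose $A$ of degree $m$ such that the leading coefficients of $AD$ and $BN$ have the same sign and

$$
\operatorname{Re}\big[\rho_jA(i\omega_j)/B(i\omega_j)\big]>0,\qquad j=1,\dots,m.
$$

As $\varepsilon\to0^+$, one root of $\varepsilon AD+BN$ tends to $-\infty$, and the others tend to the roots of $BN$. The root near $i\omega_j$ is

$$
i\omega_j-\varepsilon\rho_jA(i\omega_j)/B(i\omega_j)+O(\varepsilon^2).
$$

Hence $(\varepsilon A,B)$ stabilizes the plant for small $\varepsilon>0$.

*Stabilization by the iP controller.* We normalize as in Remark 1. Let $n:=2m+1$, $D:=\varepsilon s^n$ and $N:=\prod_j(s^2+\omega_j^2)$, where

$$
\omega_j:=\big(J+j+\tfrac12\big)\pi
$$

and the integer $J$ satisfies $J\equiv m-1\pmod 2$ and $\omega_1>K$. Then $p_n=1+\varepsilon$ and $q_n=-\varepsilon$.

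On $\mathbb C_+$ with small discs around the points $\pm i\omega_j$ removed, the function $s^n(1-e^{-s})/\big((s+K)N(s)\big)$ is bounded. So $f$ has no root there for small $\varepsilon>0$. By Rouché's theorem, each disc contains exactly one root. The one near $i\omega_j$ is

$$
s_j=i\omega_j-\varepsilon\gamma_j\frac{1-e^{-i\omega_j}}{K+i\omega_j}+O(\varepsilon^2),\qquad
\gamma_j:=\frac{(-1)^m\omega_j^{2m}}{2\prod_{k\ne j}(\omega_k^2-\omega_j^2)} .
$$

We have $\cos\omega_j=0$ and $\sin\omega_j=(-1)^{m+j-1}=\operatorname{sign}\gamma_j$. Since $\omega_j>K$, it follows that

$$
\operatorname{Re}s_j=-\varepsilon\gamma_j\,\frac{K+\omega_j\sin\omega_j}{K^2+\omega_j^2}+O(\varepsilon^2)<0
$$

for small $\varepsilon>0$. Lemma 1 gives exponential stability.

*Lower bound.* Suppose that $(A,B)$ stabilizes this plant, with $a:=\deg A$ and $b:=\deg B<m$. Since $\chi(0)\neq0$, we have $B(0)\ne0$. We can thus write $B=B_1B_2$, where $B_2$ is even and $B_1$ has no imaginary root.

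The function $W(\omega):=\chi(i\omega)B_1(-i\omega)$ does not vanish on $\mathbb R$. As $\chi$ is Hurwitz of degree at least $n+a$, the argument of $W$ increases by at least $(n+a-b)\pi>0$ along $\mathbb R$. Hence $\operatorname{Im}W$ is not identically zero and has at least $n+a-b-1$ distinct real zeros.

On the other hand, $N(i\omega)B_2(i\omega)|B_1(i\omega)|^2$ is real, so

$$
\operatorname{Im}W(\omega)=(-1)^m\varepsilon\,\omega^n\operatorname{Re}\big[A(i\omega)B_1(-i\omega)\big].
$$

This polynomial has at most $1+a+b$ distinct real zeros. Therefore $2b\ge n-2=2m-1$, which contradicts $b<m$. $\square$

## V. Numerical Examples

**Example 1.** Let $n=3$, $\alpha=K=1$ and $\tau=1/6$. We take $\sigma=K\tau$ in (9) and return to the original time scale. With $h:=e^{1/6}$, the plant is

$$
G(s)=\frac{-(7h+5)s^2+(94h-46)s-(331h-391)}{(s+1)(5s^2+46s-391)} .
$$

Its poles are $-1$ and approximately $5.37$ and $-14.57$. Its zeros are approximately $4.90$ and $4.7\times10^{-4}$. The characteristic function is

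$$
f(s)=-216\,h\,(s+1)\,E\big((s+1)/6\big).
$$

By Lemma 4, the iP loop is exponentially stable, with the nominal spectral abscissa $-1$.

The order bound can be checked directly, without knowing $\delta_3$. Let $\ell\big(\sum_{j\le4}c_js^j\big):=\sum_j\mu_jc_j$ be the linear form with $\mu_0=1$ that vanishes on $D$, $sD$, $N$ and $sN$. Solving these four equations gives

$$
(\mu_0,\dots,\mu_4)\approx(1,\ 15.6,\ 76.3,\ 374,\ 2670).
$$

All the weights are positive, and $\ell(AD+BN)=0$ whenever $A$ and $B$ have degree at most one. Such a polynomial cannot be Hurwitz. Hence no PI, PD or lead-lag controller stabilizes this plant.

**Example 2.** Consider

$$
G(s)=\frac{(s^2+9)(s^2+25)(s^2+49)}{s^7},
$$

with $K=1$ and $\tau=\pi/2$. After normalization, this is the plant in the proof of Theorem 2 with $m=3$, $J=0$ and $\varepsilon=\alpha$. The iP controller therefore stabilizes it exponentially for every sufficiently small $\alpha>0$. Since $\kappa(G)=3$, no PID controller stabilizes it.

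## VI. Conclusion

We determined the worst-case order of a rational controller that replaces the iP controller (2) for the purpose of stabilization. For every tuning with $K>0$, this order is $0$ for plants of order at most two and $n-1$ for plants of order $n\ge3$. Consequently, the limitations found in [5] cannot be strengthened into a reduction to any controller of fixed order, and the equivalences with PI control in [2], [3] do not extend to this implementation.

Our results assume the exact derivative $\dot y$. The compactness argument in Lemma 5 gives no estimate of $\delta_n$ or of the size of the open set in Theorem 1, both of which may be very small. It remains open how the worst-case order changes when a robustness margin is prescribed.
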